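# A Short Convergence Proof for Byzantine-Robust Federated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Maralappanavar & Bharath (2025) showed that their algorithm Rob-FedBOB brings the average squared gradient of a penalized bilevel objective down to $\mathcal O(\lambda^2/R+\alpha(\zeta_f^2+\lambda^2\zeta_g^2))$ in the presence of Byzantine nodes. We give a short, self-contained proof of this theorem. The bias caused by solving the lower-level problem inexactly is a partial gradient of the penalty itself. Since the penalty is nonnegative, the descent inequality bounds this bias by a function value. The resulting proof ① uses no quadratic growth, error bound or imported Danskin-type theorem, ② covers the original learning rates and inner-loop length, with explicit constants, and ③ extends in a few lines to objectives that are not Lipschitz continuous.

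## 1 Introduction

In federated bilevel optimization, a server minimizes an upper-level loss $f$ over the solutions of a lower-level problem with loss $g$. Both losses are spread across nodes, and a fraction $\alpha$ of the nodes may send arbitrary messages. Maralappanavar & Bharath (2025), henceforth MB25, treat this problem through the penalized objective $h_\lambda=f+\lambda p$, where $p(x,y)=g(x,y)-v(x)$ and $v(x)=\min_y g(x,y)$. Their algorithm finds an approximate lower-level solution $z$ and uses $\nabla_xg(x,z)$ in place of $\nabla v(x)$. Their main result, Theorem 1, bounds the average of $\|\nabla h_\lambda\|^2$ over $R$ rounds.

The usual analysis of such methods passes through the geometry of the lower-level solution set. It bounds the error in $\nabla v(x)$ by the distance from $z$ to that set, and then bounds this distance by $p(x,z)$. The second step needs the theorem that the Polyak-Łojasiewicz (PL) inequality implies quadratic growth. MB25 combine that theorem with a Danskin-type result and seven lemmas of their own. However, the final statement mentions no distances, which suggests a question.

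> Q: *Can the convergence of Rob-FedBOB be proved from function values and the descent inequality alone?*

The answer is yes, because

$$\|\nabla_xg(x,z)-\nabla v(x)\|^2=\|\nabla_xp(x,z)\|^2\le 2M\,p(x,z).\tag{1}$$

Here $M$ is the constant in a quadratic upper bound on $p$, which the outer iteration needs in any case. The inequality says only that a gradient step cannot make $p$ negative.

**Challenges:** The lower-level minimizer need not be unique, so the differentiability of $v$ and the existence of $M$ must be proved. This must be done without the geometric results that we want to remove. In addition, Byzantine errors enter both loops, and the inner error is multiplied by $\lambda$ in the outer update.

**Contribution:**

① We prove Theorem 1 of MB25 by applying one descent inequality three times: to the penalty, to the inner loop and to the outer loop. No external result beyond calculus is used.

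② We observe that the Lipschitz assumption of MB25 on $g$, together with the PL inequality, forces $p\equiv0$. We use this only to match their constant in the learning rate. The convergence argument does not rely on it.

③ We obtain the same rate with no Lipschitz assumption on $f$ or $g$, and with an inner-loop length independent of $\lambda$. This version covers nontrivial lower-level problems.

### 1.1 Related Work

**Robust Federated Learning:** The aggregator model is due to Karimireddy et al. (2022), and its variance form (2) below parallels the definition of Allouah et al. (2023). Gaucher et al. (2026) develop the view of robust aggregation as an inexact gradient oracle. The descent inequality for inexact gradients, and its use under the PL inequality, are standard (Ajalloeian & Stich, 2020). Li et al. (2026) study different, single-loop algorithms for Byzantine bilevel problems.

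**Bilevel and Minimax Optimization under the PL Inequality:** Apart from MB25, the closest analysis is that of Shen & Chen (2023). They treat the penalty method on one machine, with $f$ Lipschitz in $y$. Both analyses use quadratic growth (Karimi et al., 2016) and the Danskin-type Lemma A.5 of Nouiehed et al. (2019).

Our proof that $v$ is differentiable holds one minimizer fixed while $x$ moves. This device appears in Ha (2026, Lemma B.2), whose proof also uses a gradient flow to obtain an error bound. The inequality $\|\nabla\phi\|^2\le2M\phi$ for nonnegative smooth $\phi$ is the classical self-bounding property (see, e.g., Srebro et al., 2010). Our contribution is to apply it to $p$ as in (1), which makes error bounds and gradient flows unnecessary.

## 2 Problem Statement

There are $N$ nodes, of which a set $\mathcal G$ of size $G\ge(1-\alpha)N$ is good. Node $k\in\mathcal G$ holds differentiable functions $f_k,g_k$ of $w=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Let $f$ and $g$ be their averages over $\mathcal G$. For $\lambda>0$, set

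$$v(x):=\min_yg(x,y),\qquad p(x,y):=g(x,y)-v(x)\ge0,\qquad h_\lambda:=f+\lambda p.$$

As in MB25, the minimum is assumed to be attained. The goal is an approximate stationary point of $h_\lambda$.

### 2.1 Preliminaries

For vectors $(a_k)_{k\in\mathcal G}$ with mean $\bar a$, write $V(a_k):=\frac1G\sum_{k\in\mathcal G}\|a_k-\bar a\|^2$. The quantity $V$ is additive over blocks of coordinates, and $\sqrt V$ is a seminorm.

**Assumption 1.** *(Smoothness): The gradients $\nabla f$ and $\nabla g$ are Lipschitz in $w$ with constants $L_f$ and $L_g>0$. Moreover, $f\ge f_*$ for some $f_*\in\mathbb R$.*

**Assumption 2.** *(PL inequality): For some $\mu_g>0$ and all $w$, $\|\nabla_yg(w)\|^2\ge\mu_g\,p(w)$.*

**Assumption 3.** *(Inter-client heterogeneity): For all $w$, $V(\nabla f_k(w))\le\zeta_f^2$ and $V(\nabla g_k(w))\le\zeta_g^2$.*

These are the assumptions of MB25 in the form their proof uses them. Their displayed smoothness condition varies only $y$, but their equation 38 needs it in $(x,y)$. Their equations 29 and 32 use the PL inequality in $y$. A lower bound on $f$ is implicit when they absorb $f(w_0)-f(w_R)$ into $\mathcal O(\cdot)$, and the example $f(x,y)=x$, $g=0$ shows that it is needed. We do not require their smoothness and PL conditions on individual nodes.

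We call a differentiable function $\phi$ *$K$-upper smooth* if

$$\phi(w+u)\le\phi(w)+\langle\nabla\phi(w),u\rangle+\tfrac K2\|u\|^2\qquad\text{for all }w,u.$$

If $\nabla\phi$ is $K$-Lipschitz, then both $\phi$ and $-\phi$ have this property.

## 3 Algorithm Design

We state the aggregator property as MB25 apply it in their Appendix A.1.

**Definition 1.** *($(\alpha,c)$-Robust Aggregator): Suppose the good inputs satisfy $\mathbb E\|a_i-a_j\|^2\le\delta^2$ for $i,j$ drawn uniformly from $\mathcal G$. Then, whatever the other inputs are, $\mathbb E\|\mathtt{RAgg}(a_1,\dots,a_N)-\bar a\|^2\le c\alpha\delta^2$.*

Since $\|a_i-a_j\|^2\le2\|a_i-\bar a\|^2+2\|a_j-\bar a\|^2$, every call satisfies

$$\mathbb E\|\mathtt{RAgg}(a_1,\dots,a_N)-\bar a\|^2\le4c\alpha\,V(a_k),\tag{2}$$

conditionally on its inputs and the past. Our bounds are in expectation because the aggregator may be randomized. For a deterministic aggregator they hold along every run.

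### 3.1 Rob-FedBOB Algorithm

**Algorithm 1** (Rob-FedBOB, MB25). Start from $w_0=(x_0,y_0)$. For $r=0,\dots,R-1$:

1. Set $z_0=y_r$. For $t=0,\dots,T-1$, set
$$z_{t+1}=z_t-\gamma\,\mathtt{RAgg}\big(\nabla_yg_k(x_r,z_t),\,k\in[N]\big).$$
2. Node $k$ sends
$$m_k=\nabla f_k(w_r)+\lambda\nabla g_k(w_r)-\lambda\big(\nabla_xg_k(x_r,z_T),\,0\big).$$
3. The server aggregates the $x$-blocks and the $y$-blocks of the $m_k$ separately, obtaining $d_r=(d_r^x,d_r^y)$. It sets $x_{r+1}=x_r-\beta d_r^x$ and $y_{r+1}=y_r-\eta d_r^y$.

Byzantine nodes may replace any of their messages by arbitrary vectors. The constraint violation is $\mathtt{Viol}_R:=\sum_{r<R}p(w_r)$.

The next lemma contains all that the convergence argument needs to know about $v$.

**Lemma 1.** *Under Assumptions 1 and 2, $v$ is differentiable and $p$ is $M_0$-upper smooth with $M_0:=2L_g+2L_g^2/\mu_g$. For every $M>0$ such that $p$ is $M$-upper smooth, $\|\nabla p\|^2\le2Mp$.*

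*Proof:* See Appendix B. □

### 3.2 Convergence Analysis

Fix any $M>0$ such that $p$ is $M$-upper smooth. Then $h_\lambda$ is $L_h$-upper smooth with $L_h:=L_f+\lambda M$. Put

$$s:=\min\{\beta,\eta\},\qquad S:=\max\{\beta,\eta\},\qquad\Delta:=h_\lambda(w_0)-f_*,$$

$$\sigma^2:=8c\alpha(\zeta_f+2\lambda\zeta_g)^2+\frac{16c\alpha M\lambda^2\zeta_g^2}{\mu_g}.$$

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that $\|\nabla_yg(w_r)\|\le l_g$ at the iterates. Choose $0<\beta,\eta\le1/L_h$, $0<\gamma\le1/L_g$ and*

$$T\ge\frac2{\gamma\mu_g}\log\frac{8\lambda^2RL_g^2l_g^2}{\mu_g^2}.$$

*Then*

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla h_\lambda(w_r)\|^2\le\frac{2\Delta}{sR}+\frac Ss\left(\sigma^2+\frac{M\mu_g}{2L_g^2R}\right).\tag{3}$$

*In particular, for $\lambda\ge1$ and $\beta,\eta$ of order $1/L_h$, the right-hand side is*

$$\mathcal O\left(\frac{\lambda^2}R+c\alpha\big(\zeta_f^2+\lambda^2\zeta_g^2\big)\right).\tag{4}$$

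*Proof:* See Appendix C. □

MB25 also take $\gamma\le1/L_g$ and $\beta,\eta$ of order $1/L_h$ in their Appendices E–G, and they keep only the leading power of $\lambda$. The explicit bound (3) holds for every $\lambda>0$ and all permitted learning rates.

Their constant $L_h=L_f+\lambda L_g$ corresponds to $M=L_g$. The next lemma shows that their Lipschitz assumption permits this choice. It is a PL version of the known conflict between strong convexity and bounded gradients (Nguyen et al., 2018).

**Lemma 2.** *If Assumptions 1 and 2 hold and every $g(x,\cdot)$ is $l_g$-Lipschitz on $\mathbb R^{d_2}$, then $p\equiv0$. In particular, $p$ is $L_g$-upper smooth.*

*Proof:* See Appendix D. □

**Recovering the original theorem:** Under the hypotheses of MB25, take $L_f=L_{f,\max}$, $L_g=L_{g,\max}$, $l_g=l_{g,\max}$ and $M=L_g$. Theorem 1 then gives their Theorem 1, with the same learning rates, the same threshold for $T$ and the same rate.

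Lemma 2 also shows that the global Lipschitz assumption excludes every nontrivial lower-level problem. Our proof allows it to be dropped.

**Theorem 2.** *Let Assumptions 1–3 hold. Choose $0<\beta,\eta\le1/L_h$, $0<\gamma\le1/L_g$ and $T\ge\frac2{\gamma\mu_g}\log(4R)$. Then*

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla h_\lambda(w_r)\|^2\le\frac{4\Delta}{sR}+\frac{2S}s\sigma^2.$$

*This is again of order (4) when $\lambda\ge1$ and $\beta,\eta$ are of order $1/L_h$.*

*Proof:* See Appendix E. □

One may always take $M=M_0$ here. Appendix F shows that, in this generality, the learning rate $1/(L_f+\lambda L_g)$ can lead to divergence.

**Remark:** The violation bound follows as in MB25. If $\|\nabla_yf\|\le l_f$, then

$$\mu_g\lambda^2p\le\|\nabla_yh_\lambda-\nabla_yf\|^2\le2\|\nabla h_\lambda\|^2+2l_f^2.$$

Hence (4) gives

$$\frac{\mathbb E\,\mathtt{Viol}_R}R=\mathcal O\left(\frac1R+\frac{1+c\alpha\zeta_f^2}{\lambda^2}+c\alpha\zeta_g^2\right).$$

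The $1/R$ term also occurs in their equation 53. It is omitted from their Theorem 2, and is absorbed once $R\ge\lambda^2$.

### 3.3 Proof Sketch of Theorem 1

The descent inequality for $p(x_r,\cdot)$ shows that $p(x_r,z_t)$ decays geometrically to a level $\mathcal O(c\alpha\zeta_g^2)$. The mean of the good messages differs from $\nabla h_\lambda(w_r)$ exactly by $\lambda(\nabla_xp(x_r,z_T),0)$. The descent inequality for $p$, in the form (1), bounds the square of this bias by a multiple of $p(x_r,z_T)$. The descent inequality for $h_\lambda$ then telescopes to (3).

## 4 Conclusion

The convergence theorem for Rob-FedBOB follows from a single descent inequality once the lower-level bias is recognized as a gradient of the nonnegative penalty. The proof never measures the distance to the lower-level solution set or tracks how that set moves with $x$. It also gives the same rate without Lipschitz continuity of the objectives.

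## A Useful Lemma

**Lemma 3.** *(Descent inequality): Let $\phi$ be $K$-upper smooth, and let $D$ be a diagonal matrix with diagonal entries in $[a,b]\subset(0,1/K]$. For all $w$ and $d$,*

$$\phi(w-Dd)\le\phi(w)-\tfrac a2\|\nabla\phi(w)\|^2+\tfrac b2\|d-\nabla\phi(w)\|^2.$$

*Proof:* Write $\|u\|_D^2=\langle u,Du\rangle$. Since $K\|Dd\|^2\le\|d\|_D^2$,

$$\phi(w-Dd)-\phi(w)\le-\langle\nabla\phi(w),Dd\rangle+\tfrac12\|d\|_D^2=-\tfrac12\|\nabla\phi(w)\|_D^2+\tfrac12\|d-\nabla\phi(w)\|_D^2.$$

Now use $a\|u\|^2\le\|u\|_D^2\le b\|u\|^2$. □

## B Proof of Lemma 1

Fix $x$ and a minimizer $y^*$ of $g(x,\cdot)$, so that $\nabla_yg(x,y^*)=0$. By Assumptions 2 and 1, for every $u$,

$$0\le g(x+u,y^*)-v(x+u)\le\frac{\|\nabla_yg(x+u,y^*)\|^2}{\mu_g}\le\frac{L_g^2}{\mu_g}\|u\|^2.$$

Also, $g(x+u,y^*)$ differs from $v(x)+\langle\nabla_xg(x,y^*),u\rangle$ by at most $\frac{L_g}2\|u\|^2$. Therefore

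$$\big|v(x+u)-v(x)-\langle\nabla_xg(x,y^*),u\rangle\big|\le\Big(\frac{L_g}2+\frac{L_g^2}{\mu_g}\Big)\|u\|^2.$$

Thus $v$ is differentiable and $-v$ is $(L_g+2L_g^2/\mu_g)$-upper smooth. It follows that $p=g-v$ is $M_0$-upper smooth.

If $p$ is $M$-upper smooth, then Lemma 3 with $D=I/M$ and $d=\nabla p(w)$ gives

$$0\le p\big(w-\nabla p(w)/M\big)\le p(w)-\frac{\|\nabla p(w)\|^2}{2M}.\qquad\square$$

## C Proof of Theorem 1

Let $\theta:=e^{-\gamma\mu_gT/2}$.

**Inner loop.** Apply Lemma 3 to $p(x_r,\cdot)$, with $K=L_g$ and $D=\gamma I$. Assumptions 2 and 3 and inequality (2) give

$$\mathbb E\,p(x_r,z_{t+1})\le\Big(1-\frac{\gamma\mu_g}2\Big)\mathbb E\,p(x_r,z_t)+2\gamma c\alpha\zeta_g^2.$$

Summing the geometric series yields

$$\mathbb E\,p(x_r,z_T)\le\theta\,\mathbb E\,p(w_r)+\frac{4c\alpha\zeta_g^2}{\mu_g}.\tag{5}$$

(If $1-\gamma\mu_g/2<0$, an exact gradient step gives $0\le(1-\gamma\mu_g/2)p$ everywhere. Then $p\equiv0$ and (5) is trivial.)

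**Error of the outer direction.** Since $\nabla_xg(x_r,z_T)=\nabla v(x_r)+\nabla_xp(x_r,z_T)$, the good messages have mean

$$\bar m=\nabla h_\lambda(w_r)-\lambda\big(\nabla_xp(x_r,z_T),\,0\big).$$

Assumption 3 and the triangle inequality give $\sqrt{V(m_k)}\le\zeta_f+2\lambda\zeta_g$. Using (2) on each block, then Lemma 1, and then (5), we obtain

$$\begin{aligned}\mathbb E\|d_r-\nabla h_\lambda(w_r)\|^2&\le2\,\mathbb E\|d_r-\bar m\|^2+2\lambda^2\,\mathbb E\|\nabla_xp(x_r,z_T)\|^2\\&\le8c\alpha(\zeta_f+2\lambda\zeta_g)^2+4M\lambda^2\,\mathbb E\,p(x_r,z_T)\\&\le\sigma^2+4M\lambda^2\theta\,\mathbb E\,p(w_r).\end{aligned}$$

**Outer loop.** Put $H_r:=\mathbb E\,h_\lambda(w_r)-f_*\ge0$, so that $H_0=\Delta$. Lemma 3 for $h_\lambda$, with $D=\operatorname{diag}(\beta I,\eta I)$, gives

$$H_{r+1}+\frac s2\,\mathbb E\|\nabla h_\lambda(w_r)\|^2\le H_r+\frac S2\Big(\sigma^2+4M\lambda^2\theta\,\mathbb E\,p(w_r)\Big).\tag{6}$$

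Up to this point, neither $l_g$ nor the condition on $T$ has been used.

Assumption 2 gives $p(w_r)\le l_g^2/\mu_g$, and the condition on $T$ gives $\theta\le\mu_g^2/(8\lambda^2RL_g^2l_g^2)$. Hence

$$4M\lambda^2\theta\,p(w_r)\le\frac{M\mu_g}{2L_g^2R}.$$

Summing (6) over $r<R$ and dividing by $sR/2$ proves (3).

For $\lambda\ge1$ and $\beta,\eta$ of order $1/L_h$, we have $\Delta=f(w_0)-f_*+\lambda p(w_0)=\mathcal O(\lambda)$, $1/s=\mathcal O(\lambda)$ and $S/s=\mathcal O(1)$. This gives (4). □

## D Proof of Lemma 2

By Assumption 2, $P:=\sup p\le l_g^2/\mu_g<\infty$. Smoothness and Assumption 2 show that an ascent step in $y$ satisfies

$$P\ge p\Big(x,\,y+\frac{\nabla_yg(x,y)}{L_g}\Big)\ge p(x,y)+\frac{\|\nabla_yg(x,y)\|^2}{2L_g}\ge\Big(1+\frac{\mu_g}{2L_g}\Big)p(x,y).$$

Taking the supremum over $(x,y)$ gives $P=0$. □

## E Proof of Theorem 2

Since $f\ge f_*$, we have $\lambda\,\mathbb E\,p(w_r)\le H_r$. Also $S\lambda M\le1$ and $\theta\le1/(4R)$. Thus (6) implies

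$$H_{r+1}+\frac s2\,\mathbb E\|\nabla h_\lambda(w_r)\|^2\le H_r+\frac{S\sigma^2}2+\frac{H_r}{2R}.$$

By induction, every $H_r$ is finite. Let $H:=\max_{0\le r\le R}H_r$ and $B:=\Delta+RS\sigma^2/2$. For every $n\le R$, summing over $r<n$ gives

$$H_n+\frac s2\sum_{r<n}\mathbb E\|\nabla h_\lambda(w_r)\|^2\le B+\frac H2.$$

Choosing $n$ with $H_n=H$ shows that $H\le2B$, so the right-hand side is at most $2B$. Now take $n=R$ and divide by $sR/2$. □

## F Example for the Learning Rate

Take identical good nodes, no Byzantine nodes, $f=0$, and $g(x,y)=\frac12y^2+\sqrt{12}\,xy$ on $\mathbb R^2$. The Hessian of $g$ has eigenvalues $4$ and $-3$. With $u=y+\sqrt{12}\,x$, we have $p=u^2/2$. Assumptions 1–3 therefore hold with $L_f=0$, $L_g=4$ and $\mu_g=2$.

Let $\gamma=1/4$ and $\beta=\eta=1/(L_f+\lambda L_g)=1/(4\lambda)$. Algorithm 1 gives $d_r^y=\lambda u_r$ and $d_r^x=\lambda\sqrt{12}\,\big(1-(3/4)^T\big)u_r$, so

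$$u_{r+1}=\Big(-\frac94+3\Big(\frac34\Big)^T\Big)u_r.$$

For $T\ge5$ the factor is less than $-3/2$. Hence $\|\nabla h_\lambda(w_r)\|\to\infty$ whenever $u_0\ne0$. The constant $M$ in Theorem 2 therefore cannot in general be replaced by $L_g$.
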